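# Phase Retrieval with Background Information: Sharp Thresholds and Global Recovery in Almost Linear Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fourier phase retrieval (PR) with background information asks for a real signal on $n$ pixels, given the $N$ Fourier intensities of that signal surrounded by a known Gaussian background. Yuan, Yang, Leng and Wang proposed a convex relaxation for this problem. They also proposed the non-convex Background Douglas–Rachford (BDR) method, which is Fienup's hybrid input–output iteration. The threshold of the relaxation was left undetermined, and their convergence theorem for BDR is local and needs additional oversampling.

We prove that, for a Gaussian signal with the same variance as the background, the relaxation has a sharp threshold at $N/n=4$. This holds in every dimension $d$ and for general support shapes. Above the threshold, the condition number is $\exp(\Theta((\log N)^{1/d}))$. If the background exceeds the spectral peak of the signal by a suitable factor $N^{o(1)}$, the threshold falls to the information-theoretic limit $N/n=2$, for all such signals at once. In both regimes unmodified BDR converges from every starting point, with polynomial bounds on its running time, and its averaged iterates are robust to noise. For Gaussian images with $d\ge2$, any fixed relative accuracy costs $N^{1+o(1)}$ operations.

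## 1. Introduction

A detector in coherent diffraction imaging records Fourier intensities and loses the phases. One remedy is to surround the sample with a known pattern. This paper determines how large the pattern must be for a convex program to recover the sample, and bounds the time that the standard non-convex iteration then needs.

### 1.1 Problem formulation

Let $G=\mathbb Z_{m_1}\times\dots\times\mathbb Z_{m_d}$ have $N$ points, let $\Omega\subset G$ have $n$ points, and put $k=N-n$. The unknown real signal $x$ is supported on $\Omega$. The known background $y$ vanishes on $\Omega$ and has independent $\mathcal N(0,\sigma^2)$ entries elsewhere. Write
$$z=x+y,\qquad w(\omega)=\hat z(\omega)=N^{-1/2}\sum_{j\in G}z(j)e^{-2\pi\mathrm i\sum_i j_i\omega_i/m_i},\qquad b=|w|^2 .$$
The model of [1, 2] is
$$\text{Find a real } z'\quad\text{s.t.}\quad|\hat z'|^2=b,\quad z'=y\text{ off }\Omega. \tag{1.1}$$
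The convex relaxation proposed in [1] is
$$\text{Find a real } z'\quad\text{s.t.}\quad|\hat z'|^2\le b,\quad z'=y\text{ off }\Omega. \tag{1.2}$$

For $\beta>0$ and a real array $z_0$, the hybrid input–output (HIO) iteration [3] is
$$\widehat{\tilde z_t}=\sqrt b\,\frac{\hat z_t}{|\hat z_t|},\qquad z_{t+1}=\begin{cases}\tilde z_t&\text{on }\Omega,\\ z_t-\beta(\tilde z_t-y)&\text{off }\Omega,\end{cases} \tag{1.3}$$
with $0/0=1$. Its estimate of the signal is $x_t=1_\Omega z_t$. The BDR method of [1] is the case $\beta=1$.

The shape of the sample is a fixed compact Jordan measurable set $D\subset(-\frac12,\frac12)^d$ of volume $|D|>0$, and
$$\Omega=\Omega(D):=\{j:(j_1/m_1,\dots,j_d/m_d)\in D\}.$$
We let $N\to\infty$ with $\min_i m_i\ge(\log N)^2$. The oversampling ratio $N/n$ then tends to $1/|D|$. Up to translation, the samples in [1] correspond to boxes $D$.

### 1.2 Previous works

Yuan and Wang [2] showed that (1.1) has a unique solution in one dimension when $k\ge3n-1$. The extension in [1] requires a ratio of about $2^d+2$. Both arguments extract linear equations from the autocorrelation, and they apply to signals of any size. Counting unknowns suggests the ratio $2$ [5]. For special backgrounds uniqueness can fail [6], whereas a designed impulse reference makes the one-dimensional problem tractable [7]. The benefit of a bright random background was discussed and tested in [8].

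For Gaussian measurement vectors, convex PR has been analyzed through Wendel-type sphere covering [9] and Gaussian comparison [10]. For Fourier measurements, sharp sampling rates are available when the signal is modulated by several random masks [11]. In (1.2) the sensing vectors are deterministic and there is a single pattern. The exactness theorem for (1.2) in [1] is derived from a property called F-RIP, which we do not use. Its lower bound concerns a $k\times(n+k)$ matrix on a set containing a ball about the origin, so it cannot hold as stated.

HIO was identified with Douglas–Rachford splitting in [4]. Local convergence is known with a random mask [12]. The convergence theorem for BDR in [1] is also local, and it needs $2N-1$ measurements instead of $N$. The authors point out both limitations. Global results exist for special geometries, such as a sphere and a line [13, 14] or problems involving a half-space [15]. Levin and Bendory [16] record convergence for PR as an open problem. We know of no published bound on the running time of HIO from arbitrary starting points in a Fourier model.

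### 1.3 Works in this paper

- First, we locate the phase transition of (1.2) for Gaussian signals at the ratio $4$, which is $k=3n$ in one dimension. We also determine the order of the logarithm of its condition number (Theorem 2.2).
- Second, we show that a bright background makes (1.2) exact and well conditioned at every ratio above $2$. No method works below this ratio (Theorem 2.3).
- Third, we deduce global convergence, running time and noise bounds for (1.3), using only the $N$ given intensities (Corollary 3.2).
- Last, we show that projected gradient descent (PGD) has traps at every fixed ratio above $2$ in one dimension (Proposition 3.3). Thus the advantage of BDR over PGD observed in [1] has a rigorous counterpart.

Transforms of real arrays form the real Hilbert space
$$\mathcal H=\{f:G\to\mathbb C:\ f(-\omega)=\overline{f(\omega)}\},\qquad\langle f,g\rangle=\sum_\omega\operatorname{Re}(\bar fg).$$
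The subspace $V$ consists of the transforms of real arrays supported on $\Omega$. Its orthogonal projection is $P$, and $P^\perp=I-P$. An *orbit* is a set $\{\omega,-\omega\}$. The number $M$ of orbits satisfies $N/2\le M\le N/2+2^{d-1}$.

We write $|\omega_i|$ for the distance to $0$ in $\mathbb Z_{m_i}$, and $|\omega|=\max_i|\omega_i|$. Unmarked norms are Euclidean. Constants $c,C>0$ depend only on $D$ unless otherwise indicated, and $N$ is assumed large.

## 2. Theoretical analysis of the model

### 2.1 Uniqueness and stability of the solution

The first-order change of the intensities in a direction $h$ is twice
$$B_wh:=\operatorname{Re}(\bar wh).$$
The constraints in (1.2) detect only its positive part. We therefore define, for $p=1,2$, the condition numbers
$$\kappa_p=\sup_{0\ne h\in V}\frac{\|w\|_\infty\|h\|_p}{\|(B_wh)_+\|_p},$$
with $\kappa_p=\infty$ if some denominator vanishes. They are at least $1$, they are finite together, and $\kappa_2\le\sqrt N\kappa_1$.

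**Lemma 2.1.** *Suppose $\kappa_1<\infty$. There is an even function $\mu$ with $1\le\mu\le2\kappa_1$ and $P(\mu w)=0$. Every $e\in\mathcal H$ with $|w+e|\le|w|$ satisfies*
$$\|Pe\|\le\min\Big\{\kappa_2\|P^\perp e\|,\ 2\big(\kappa_1\|w\|\,\|P^\perp e\|\big)^{1/2}\Big\}. \tag{2.1}$$
*In particular, $z$ is the only solution of (1.2) and of (1.1).*

*Proof.* The compact convex set $\{P(\mu_0w):\mu_0\text{ even},\ 0\le\mu_0\le\kappa_1\}$ has support function
$$\kappa_1\|(B_wh)_+\|_1\ge\|w\|_\infty\|h\|_1\ge\langle-Pw,h\rangle,\qquad h\in V.$$
It therefore contains $-Pw$, and we take $\mu=1+\mu_0$.

The condition on $e$ says that $2B_we\le-|e|^2$. Hence $(B_wPe)_+\le|w||P^\perp e|$, which gives the first bound. The second follows from
$$\|e\|^2\le\sum_\omega\mu|e|^2\le-2\langle\mu w,e\rangle=-2\langle\mu w,P^\perp e\rangle.\qquad\square$$

**Theorem 2.2 (Gaussian signals).** *Let $x$ have independent $\mathcal N(0,\sigma^2)$ entries on $\Omega$, independent of $y$.*

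1. *If $|D|<1/4$, then with probability at least $1-1/N$,*
$$\max(\kappa_1,\kappa_2)\le\exp\big(C(\log N)^{1/d}\big).$$
2. *If $|D|>1/4$, then with probability tending to $1$, problem (1.2) has more than one solution.*
3. *For every $D$, with probability tending to $1$, $\min(\kappa_1,\kappa_2)\ge\exp(c(\log N)^{1/d})$.*

**Theorem 2.3 (Bright backgrounds).** *Let $|D|<1/2$, and put $\Lambda=\exp(C(\log N)^{1/(d+1)})$ with $C$ large. With probability at least $1-1/N$ over $y$, every signal with $\|\hat x\|_\infty\le\sigma/\Lambda$ has $\kappa_1\le\Lambda$.*

The constant $1/2$ is optimal. If $|D|>1/2$, the data consist of $M<n$ real numbers. By invariance of domain, they are not injective on any open set of signals, whatever the background.

For an arbitrary fixed signal at constant contrast, a larger constant ratio suffices. The following is proved in Appendix D.

**Proposition 2.4.** *There is $c=c(d)>0$ with the following property. Suppose that $\Omega$ lies in a box with at most $m_i/2$ points in direction $i$, that $n\le cN$, and that $\|x\|^2\le c\sigma^2N$. Then $\kappa_1<\infty$ with probability at least $1-2e^{-cN}$.*

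Parts 2 and 3 of Theorem 2.2 are proved in Appendix C. The rest of this section proves part 1 and Theorem 2.3. By scaling, we take $\sigma=1$.

### 2.2 Localization in frequency

Let $D_s=D+[-s,s]^d$. Let $V_s$ and $W_s$ be the transforms of the real and the complex arrays supported on $\Omega(D_s)$. By compactness, $|D_s|\to|D|$ as $s\to0$, and $|\Omega(D_s)|/N\le|D_s|+o(1)$. Fix a small $\theta>0$ with $D_{5\theta}\subset(-\frac12,\frac12)^d$.

For an integer $T\ge1$, put $s_i=\lfloor\theta m_i/(2T)\rfloor$ and
$$\phi_T(\omega)=\prod_{i=1}^d\Big(\frac1{2s_i+1}\sum_{|j|\le s_i}e^{2\pi\mathrm ij\omega_i/m_i}\Big)^{2T},\qquad\chi_{T,\nu}(\omega)=\frac{\phi_T(\omega-\nu)+\phi_T(\omega+\nu)}2 .$$
The usual bound for the Dirichlet kernel gives
$$0\le\phi_T(\omega)\le\prod_i\min\Big(1,\frac T{\theta|\omega_i|}\Big)^{2T},\qquad\phi_T(0)=1. \tag{2.2}$$
Multiplication by $\chi_{T,\nu}$ maps $V_s$ into $V_{s+\theta}$, and $\chi_{T,\nu}(\nu)\ge1/2$. We write $\Phi=\phi_1$, so that $\|\Phi\|_1\le C$.

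**Lemma 2.5.** *If $\|(B_wh)_+\|_\infty\ge\eta\|h\|_\infty$ on $V_\theta$, then $\|(B_wh)_+\|_p\ge c\eta\|h\|_p$ on $V$ for $p=1,2$. The same implication holds with absolute values in place of positive parts.*

*Proof.* Apply the hypothesis to $\chi_{1,\nu}h$. Since $B_wh$ is even, this gives $\eta|h(\nu)|/2\le(\Phi*(B_wh)_+)(\nu)$. Young's inequality finishes the proof. The second case is identical. $\square$

From now on $T\to\infty$ with $T=O(\log N)$. Let $Q_\nu$ be the set of frequencies within distance $2T/\theta$ of $\nu$ or $-\nu$. By (2.2),
$$T^d\le|Q_\nu|\le CT^d,\qquad\sum_{\omega\notin Q_\nu}\chi_{T,\nu}(\omega)\le4^{1-T}(CT)^d\le e^{-T}. \tag{2.3}$$
Call $g\in V_{2\theta}$ a *peak at $\nu$* if
$$e^T/4\le\|g\|_\infty\le e^T,\qquad\sum_{\omega\notin Q_\nu}|g(\omega)|\le1.$$
If $h\in V_\theta$, $\|h\|_\infty\le1$ and $|h(\nu)|\ge1/2$, then $e^T\chi_{T,\nu}h$ is a peak at $\nu$.

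**Lemma 2.6.** *Every peak has modulus at least $e^{T/2}$ at $cT^d$ or more frequencies.*

This is a discrete form of Turán's inequality (compare [17]). Appendix A gives a proof.

The *profile* of a function $g$ is the smallest $\Delta:G\to\{1,2,4,\dots\}$ with $|g|\le\Delta$. Thus $|g|>\Delta/2$ wherever $\Delta>1$. The number of profiles that are bounded by $4e^T$ and equal $1$ off $Q_\nu$ is $\exp(O(T^d\log T))$.

### 2.3 The threshold for Gaussian signals

Here the values of $w$ on distinct orbits are independent. They are standard complex Gaussians, or standard real Gaussians on one-point orbits.

Wendel's formula [18] predicts the threshold $M=2n$. However, it gives no condition number, and it requires a general position property that can fail for $d\ge2$. We replace it with the following inequality. The link between shattering and the orthants met by a convex set goes back to Lawrence [19].

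**Lemma 2.7.** *Let $\mathcal C\subset\mathcal H$ be compact and convex, and let $\eta\ge0$. Let $J$ be the union of a uniformly random set of orbits, independent of $w$. Then*
$$\mathbb P(\exists h\in\mathcal C:\ B_wh\le\eta\text{ on }G)\le\mathbb P(\exists h\in\mathcal C:\ |B_wh|\le\eta\text{ on }J).$$

*Proof.* Fix $w$, and identify real even functions with vectors in $\mathbb R^M$. Let $\mathcal F$ be the set of $s\in\{\pm1\}^M$ such that $sB_wh\le\eta$ for some $h\in\mathcal C$. A set of coordinates is *shattered* if $\mathcal F$ realizes every sign pattern on it. Pajor's lemma [20] states that at least $|\mathcal F|$ sets are shattered.

Put $\mathcal K=B_w\mathcal C+[-\eta,\eta]^M$. For each $s\in\mathcal F$ there is $v\in\mathcal K$ with $sv\le0$. So if $J$ is shattered, the projection of $\mathcal K$ to the coordinates in $J$ meets every closed orthant. A compact convex set with this property contains $0$, since no hyperplane strictly separates it from $0$. Hence $|B_wh|\le\eta$ on $J$ for some $h\in\mathcal C$.

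Divide by $2^M$ and average over $w$, using that $sw$ and $w$ have the same law. $\square$

We also need to know that random frequencies are not redundant. A bounded function on $\mathbb Z^d$ can be written as $f(\omega)=\int e^{-2\pi\mathrm i\omega\cdot t}F(t)\,dt$ for a distribution $F$ on the torus. Its *spectrum* is the support of $F$. The periodic extension of an element of $W_s$ has spectrum in $D_s$.

**Lemma 2.8.** *Let $D'\subset(-\frac12,\frac12)^d$ be compact. Let $S\subset\mathbb Z^d$ contain each point independently with probability $\rho>|D'|$. For every $\delta>0$ there is an integer $\ell\ge1$ such that, with probability at least $1-\delta$,*
$$|f(0)|\le\ell\max_{\omega\in S,\,|\omega|\le\ell}|f(\omega)|+\tfrac12\|f\|_\infty\quad\text{for all bounded $f$ with spectrum in }D'. \tag{2.4}$$

An empty maximum is $0$. The proof is in Appendix B.

*Proof of Theorem 2.2, part 1.* Choose $\theta$ and $q<1/2$ with $|D_{3\theta}|<q/2$. Let $\delta>0$ be small, and take $\ell$ from Lemma 2.8 with $D'=D_{3\theta}$ and $\rho=q/2$. Put $T=\lceil K(\log N)^{1/d}\rceil$. We shall choose $\delta$ first and $K$ afterwards.

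**Step 1: reduction to peaks.** We claim that for each $\nu$,
$$\mathbb P(\text{some peak $g$ at $\nu$ has }|B_wg|\le1\text{ on }J)\le N^{-3}. \tag{2.5}$$
Assume this. Every $h\in V_\theta$ with $\|h\|_\infty=1$ lies in one of the $4N$ compact convex sets
$$\{h\in V_\theta:\ \|h\|_\infty\le1,\ \operatorname{Re}(\zeta h(\nu))\ge1/2\},\qquad\nu\in G,\quad\zeta\in\{\pm1,\pm\mathrm i\}.$$
Apply Lemma 2.7 to each set with $\eta=e^{-T}$, and then apply (2.5) to $e^T\chi_{T,\nu}h$. With probability at least $1-4N^{-2}$, we obtain $\|(B_wh)_+\|_\infty\ge e^{-T}\|h\|_\infty$ on $V_\theta$.

Also $\|w\|_\infty\le\log N$ with probability $1-O(N^{-4})$, so Lemma 2.5 gives the result. It remains to prove (2.5). Write $Q=Q_\nu$.

**Step 2: a random norming set.** Form $S$ by keeping each point of $J$ independently with probability $q$. Let $X$ be the set of $\omega\in G$ for which (2.4) fails for the periodic extension of $S-\omega$. By considering a point where $|g|$ is largest, we see that
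$$\|g\|_\infty\le2\ell\max_{S\cup X}|g|,\qquad g\in W_{3\theta}. \tag{2.6}$$

Put $r(\omega)=\mathbb P(\omega\in X\mid J)$. This depends only on $J$ within distance $\ell$ of $\omega$. For all but $O_\ell(1)$ frequencies $\omega$, the points of that neighborhood lie in distinct orbits. The set $S$ is then Bernoulli with density $q/2$ on the neighborhood, so $\mathbb Er(\omega)\le\delta$.

The sum $\sum_Qr$ depends on $O_\ell(|Q|)$ independent bits, and each bit changes it by $O_\ell(1)$. By the bounded differences inequality [21],
$$\sum_{\omega\in Q}r(\omega)\le3\delta|Q| \tag{2.7}$$
with probability at least $1-\exp(-c_\delta T^d)$. This is at least $1-N^{-4}$ when $K$ is large. Fix a set $J$ satisfying (2.7).

**Step 3: counting peaks.** Let $\Delta$ be the profile of some peak at $\nu$. Define
$$\Sigma=\sum_{\omega\in J}\log\Delta(\omega),\qquad H=\mathbb E\Big[\sum_{\omega\in S\cup X}\log\Delta(\omega)\,\Big|\,J\Big].$$
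By (2.7),
$$H\le q\Sigma+C_1\delta T^{d+1}, \tag{2.8}$$
where $C_1$ does not depend on $\delta$.

Call a family of functions *separated* if its pairwise distances in $\|\cdot\|_\infty$ exceed $12\ell$. The square $[-2\Delta(\omega),2\Delta(\omega)]^2$ splits into $\Delta(\omega)^2$ cells of diameter less than $6$. By (2.6), two members of a separated family in $W_{3\theta}$ cannot take values in the same cell at every point of $S\cup X$. Taking logarithms and averaging over $S$ gives
$$|\mathcal N|\le e^{2H}\quad\text{for every separated }\mathcal N\subset\{g\in W_{3\theta}:|g|\le2\Delta\}. \tag{2.9}$$

Let $\mathcal N_\Delta$ be a maximal separated family of peaks at $\nu$ with profile $\Delta$. For $g_1,g_2\in\mathcal H$, conjugate symmetry gives $\|g_1+\mathrm ig_2\|_\infty\ge\max_j\|g_j\|_\infty$. Hence $\mathcal N_\Delta+\mathrm i\mathcal N_\Delta$ is a separated family with $|\mathcal N_\Delta|^2$ members. By (2.9),
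$$|\mathcal N_\Delta|\le e^H. \tag{2.10}$$

**Step 4: a lower bound for $H$.** Take a peak $g$ with profile $\Delta$. By (2.2), there is a constant $C_0$ with $\sum_{|\omega|\ge C_0}\Phi(\omega)\le1/2$. By Lemma 2.6, there is a set $E$ of at least $cT^d$ points, at mutual distances at least $C_0$, on which $|g|\ge e^{T/2}$.

For $a\in\mathbb R^E$ with $\|a\|_\infty\le1/\|\Phi\|_1$, put
$$g_a=g\sum_{\xi\in E}a_\xi\Phi(\cdot-\xi).$$
Then $g_a\in W_{3\theta}$ and $|g_a|\le\Delta$. Evaluating at a point of $E$ where $|a-a'|$ is largest gives
$$\|g_a-g_{a'}\|_\infty\ge\tfrac12e^{T/2}\|a-a'\|_\infty.$$
A grid of spacing $25\ell e^{-T/2}$ therefore produces a separated family with at least $e^{T|E|/4}$ members, once $T$ is large. By (2.9),
$$H\ge c_1T^{d+1}, \tag{2.11}$$
where $c_1$ does not depend on $\delta$.

**Step 5: the union bound.** Suppose that $\|w\|_\infty\le\log N$, and that a peak at $\nu$ with profile $\Delta$ has $|B_wg|\le1$ on $J$. Then some $g_0\in\mathcal N_\Delta$ has $|B_wg_0|\le13\ell\log N$ on $J$.

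For fixed $g_0$, the values of $B_wg_0$ on distinct orbits are independent Gaussians. Their standard deviations are at least $\Delta/3$ wherever $\Delta>1$. The last event thus has probability at most $(C\ell\log N)^{|Q|}e^{-\Sigma/2}$.

By (2.8) and (2.11),
$$H-\frac\Sigma2\le-\Big[\Big(\frac1{2q}-1\Big)c_1-\frac{C_1\delta}{2q}\Big]T^{d+1}.$$
Choose $\delta$ so that the bracket is positive. Now sum over $\mathcal N_\Delta$, using (2.10), and then over all profiles. The total probability is at most
$$\exp\big(-cT^{d+1}+O(T^d\log T)\big)\le N^{-4}.$$
Adding the probabilities of the two excluded events proves (2.5). $\square$

### 2.4 The threshold for bright backgrounds

The vector $\hat y$ is a standard Gaussian in $V^\perp$, so its coordinates are dependent. For some peaks $g$, the function $B_{\hat y}g$ is much more likely to be small than it was above. We show that these are also the peaks that share their phases with many others, and that the two effects cancel.

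For a positive operator $A$ and a subspace $U$, let $\det_UA$ be the determinant of the compression of $A$ to $U$. Let $P_U$ be the orthogonal projection onto $U$.

*Proof of Theorem 2.3.* Choose $\theta$, $\tau\in(0,1)$ and $q<1/2$ so that $|\Omega(D_{2\theta})|/N\le(1-\tau)q$. Put $T=\lceil K(\log N)^{1/(d+1)}\rceil$ and $\xi=\hat y$. We shall prove that, with probability at least $1-1/N$,
$$\|\xi\|_\infty\le\log N,\qquad\|B_\xi h\|_\infty\ge e^{-T}\|h\|_\infty\quad(h\in V_\theta). \tag{2.12}$$

This suffices. For $h\in V$ we have $\sum_\omega B_\xi h=\langle\xi,h\rangle=0$. Lemma 2.5 then gives
$$\|(B_wh)_+\|_1\ge\tfrac12\|B_\xi h\|_1-\|\hat x\|_\infty\|h\|_1\ge\big(ce^{-T}-\|\hat x\|_\infty\big)\|h\|_1,$$
which implies the theorem.

**Step 1: a local subspace.** Fix $\nu$ and let $Q=Q_\nu$. Let $\mathcal H_Q$ consist of the elements of $\mathcal H$ supported on $Q$. Orthogonal complements below are taken in $\mathcal H_Q$.

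Let $P'$ project onto $V_{2\theta}$. Let $U\subset\mathcal H_Q$ be spanned by the eigenvectors of $1_QP'1_Q$ with eigenvalue at least $1-\tau$. For $f\in\mathcal H_Q$,
$$\operatorname{Var}\langle\xi,f\rangle=\|f-Pf\|^2\ge\|f-P'f\|^2\ge\tau\|P_{U^\perp}f\|^2. \tag{2.13}$$
Applying the last inequality to the restriction of a peak to $Q$ shows that every peak at $\nu$ is within distance $1+\tau^{-1/2}$ of $U$.

Suppose that $\|\xi\|_\infty\le\log N$, and that (2.12) fails for a function $h$ with $\|h\|_\infty=|h(\nu)|=1$. Project the peak $e^T\chi_{T,\nu}h$ onto $U$. This gives $g\in U$ with
$$|B_\xi g|\le R:=C\log N.$$
Its profile satisfies $\Delta\le4e^T$. By Lemma 2.6, it also satisfies
$$\Sigma:=\sum_{\omega\in Q}\log\Delta(\omega)\ge cT^{d+1}. \tag{2.14}$$
Fix such a profile, and let $\mathcal U$ be the set of elements of $U$ with this profile. We also regard $\Delta$ as a multiplication operator.

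**Step 2: a packing.** For $g\in\mathcal U$, let $u_g=g/|g|$ on $Q$, with $0/0=1$. Define
$$L_g=\{\lambda u_g:\lambda\text{ real and even on }Q\},\qquad A_g=\Delta^{-2}+P_{U^\perp}+P_{L_g^\perp},$$
and the ellipsoid
$$\mathcal S_g=g+\{f\in U:\langle f,A_gf\rangle\le1/16\}.$$
All these ellipsoids lie in $\{f\in U:\|f/\Delta\|\le2|Q|^{1/2}\}$, and their volumes are bounded below. Choose a maximal disjoint family, with centers $g_1,g_2,\dots$. Comparing volumes gives
$$\sum_j(\det\nolimits_UA_{g_j})^{-1/2}\le\big(8|Q|^{1/2}\big)^{|Q|}(\det\nolimits_U\Delta^{-2})^{-1/2}.$$

Apply Jensen's inequality in an orthonormal eigenbasis of the compression of $\Delta^{-2}$ to $U$. This gives
$$-\tfrac12\log\det\nolimits_U\Delta^{-2}\le\operatorname{tr}(P_U\log\Delta)\le\frac{\operatorname{tr}(P'\log\Delta)}{1-\tau}\le q\Sigma.$$
Here we used $P_U\preceq(1-\tau)^{-1}1_QP'1_Q$, and the fact that the transform of a single pixel has constant modulus $N^{-1/2}$. Therefore
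$$\sum_j(\det\nolimits_UA_{g_j})^{-1/2}\le\exp\big(q\Sigma+O(T^d\log T)\big). \tag{2.15}$$

If $g+f\in\mathcal S_g$, then $|f|\le\Delta/4$ and $|\operatorname{Im}(\bar u_gf)|\le1/4$ pointwise. Wherever $\Delta>1$, the angle between $g$ and $g+f$ is thus at most $1/\Delta$. Every $\mathcal S_g$ meets some $\mathcal S_{g_j}$, and then $|u_g-u_{g_j}|\le2/\Delta$ on all of $Q$.

Consequently, if $|B_\xi g|\le R$ and $\|\xi\|_\infty\le R$, then for some $j$,
$$\Delta\,|\operatorname{Re}(\bar\xi u_{g_j})|\le4R\quad\text{on }Q. \tag{2.16}$$

**Step 3: cancellation of determinants.** Fix $j$, and write $L=L_{g_j}$ and $A=A_{g_j}$. Multiplication by $\Delta$ preserves $L$, and $\det_L\Delta\ge e^{\Sigma/2}$.

Let $\Gamma$ be the covariance of the Gaussian vector $\Delta P_L\xi$ in $L$. By (2.13), $\Gamma$ dominates the compression of $\tau\Delta P_{U^\perp}\Delta$. The event (2.16) forces $\|\Delta P_L\xi\|\le R_1:=4R|Q|^{1/2}$. Its probability is therefore at most
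$$\begin{aligned}e^{1/2}\,\mathbb Ee^{-\|\Delta P_L\xi\|^2/(2R_1^2)}&=e^{1/2}\det\nolimits_L(I+\Gamma/R_1^2)^{-1/2}\\&\le e^{1/2}(R_1^2/\tau)^{|Q|/2}\,e^{-\Sigma/2}\,(\det\nolimits_LA)^{-1/2}.\end{aligned}$$

Since $A\succeq P_{U^\perp}$, the Schur complement of the $U$-block of $A$ is at least $I$. Since $A\preceq3I$, the Schur complement of its $L$-block is at most $3I$. Hence
$$\det\nolimits_UA\le\det A\le3^{|Q|}\det\nolimits_LA.$$
We may now sum over $j$ using (2.15). The probability that (2.16) holds for some $j$ is at most
$$\exp\big(-(\tfrac12-q)\Sigma+O(T^d\log T)\big).$$
By (2.14), summing over profiles and over $\nu$ gives at most $Ne^{-cT^{d+1}}\le N^{-2}$ when $K$ is large. Finally, $\mathbb P(\|\xi\|_\infty>\log N)=O(N^{-4})$. This proves (2.12). $\square$

## 3. Methods to find the ground truth

### 3.1 Background Douglas–Rachford method

The bounds of Section 2 pass to (1.3) through the Fejér monotonicity argument of the convex theory [4], applied at one suitable fixed point. Fixed points that have the correct phases but different moduli appear in [12, 16]. The simplest model of the geometry is a line tangent to a sphere [13].

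**Proposition 3.1.** *Suppose $\kappa_1<\infty$. Let $\beta>0$, let $z_0$ be any real array, and put $E=\|z_0\|+\kappa_1\|z\|$.*

1. *The iteration (1.3) satisfies*
$$\sum_{t\ge1}\big(\|x_t-x\|^2+\|z_{t+1}-z_t\|^2\big)\le C_\beta E^2,\qquad\|x_{t+1}-x\|\le\frac{\kappa_2}\beta\|z_{t+1}-z_t\|.$$
2. *Suppose that it is run with even amplitudes $a\ge0$ and a background $y'$ such that $\|a-\sqrt b\|+\|y'-y\|\le\delta$. Put $\bar x_t=(x_1+\dots+x_t)/t$ and $\epsilon_t=E/t+\delta$. Then*
$$\|\bar x_t-x\|\le\delta+C_\beta\min\big\{\kappa_2\epsilon_t,\ (\kappa_1\|z\|\epsilon_t)^{1/2}\big\}.$$

*Proof.* Take $\mu$ from Lemma 2.1 and put $\lambda=1+(2+\beta)\mu$, so that $P(\lambda w)=Pw$. Define
$$f_t=\hat z_t-\lambda w,\qquad e_t=|w|\frac{\hat z_t}{|\hat z_t|}-w,\qquad\|f\|_\beta^2=\|Pf\|^2+\beta^{-1}\|P^\perp f\|^2.$$
Then (1.3) reads
$$Pf_{t+1}=Pe_t,\qquad P^\perp f_{t+1}=P^\perp f_t-\beta P^\perp e_t. \tag{3.1}$$
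We have $\langle\hat z_t,e_t\rangle\ge0$. Also $2B_we_t=-|e_t|^2$, because $|w+e_t|=|w|$. Hence
$$2\langle f_t,e_t\rangle\ge\sum_\omega\lambda|e_t|^2\ge(3+\beta)\|e_t\|^2.$$
Expanding (3.1) gives
$$\begin{aligned}\|f_{t+1}\|_\beta^2-\|f_t\|_\beta^2&=2\|Pe_t\|^2+\beta\|P^\perp e_t\|^2-\|P(f_t-e_t)\|^2-2\langle f_t,e_t\rangle\\&\le-\|e_t\|^2.\end{aligned} \tag{3.2}$$
Thus $\sum_t\|e_t\|^2\le\|f_0\|_\beta^2\le C_\beta E^2$. Part 1 follows from $\hat x_{t+1}-\hat x=Pe_t$, (3.1) and (2.1).

With noise, each step differs from (3.1) by a vector of norm at most $(1+\beta)\delta$. By (3.2), $\|f_t\|_\beta\le\|f_0\|_\beta+C_\beta t\delta$. Let $\bar e=(e_0+\dots+e_{t-1})/t$. Summing the perturbed second equation of (3.1) gives $\|P^\perp\bar e\|\le C_\beta\epsilon_t$.

By convexity, $|w+\bar e|\le|w|$. The transform of $\bar x_t-x$ is within $\delta$ of $P\bar e$, so (2.1) proves part 2. $\square$

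Inserting the bounds of Section 2 gives the following.

**Corollary 3.2.** *On the event of Theorem 2.2(1), or of Theorem 2.3, we have $x_t\to x$ for every starting point and every $\beta>0$. If $\|z_0\|\le2\|z\|$ and the noise level is $\delta$, then in the first case*
$$\|\bar x_t-x\|\le C_\beta\,e^{C(\log N)^{1/d}}\Big(\frac{\|z\|}t+\delta\Big),$$
*and in the second case*
$$\|\bar x_t-x\|\le\delta+C_\beta\Lambda\|z\|\Big(\frac1t+\frac\delta{\|z\|}\Big)^{1/2}.$$

**Remark.** The initialization in [1] satisfies $\|z_0\|\le2\|z\|$, and one iteration costs $O(N\log N)$ operations. In the Gaussian case $\|x\|$ is comparable to $\|z\|$ with high probability. Without noise, relative error $\varepsilon$ therefore costs $N^{1+o(1)}/\varepsilon$ operations for $d\ge2$, and $N^{O(1)}/\varepsilon$ for $d=1$.

For an arbitrary nonzero signal, the choice $\sigma=\Lambda\|x\|$ is admissible in Theorem 2.3. It gives relative error $\varepsilon$ in $N^{2+o(1)}/\varepsilon^2$ operations at any ratio above $2$.

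Part 1 of Proposition 3.1 also justifies the stopping rule of [1]. A small value of $\|z_{t+1}-z_t\|$ occurs in polynomial time, and it certifies a small error.

### 3.2 Projected gradient descent

The PGD method of [1, 2], with step size $s\in(0,2]$, sets $z_{t+1}=z_t-s(z_t-\tilde z_t)$ on $\Omega$ and $z_{t+1}=y$ elsewhere. The case $s=1$ is error reduction. It is not globally convergent in the Gaussian setting of Corollary 3.2.

**Proposition 3.3.** *Let $d=1$ and $D=[-a/2,a/2]$ with $0<a<1/2$. Let $x$ be as in Theorem 2.2. With probability tending to $1$, there is a nonempty open set of initial signals from which PGD does not converge to $x$.*

The proof is in Appendix E.

## 4. Comparison with numerical tests

We report no new experiments. The phase transition tests in [1] use the model of Theorem 2.2 with $d=1$. Their convex method succeeds from about $k/n=5.5$, whereas the asymptotic threshold of the convex program is $k/n=3$. The condition number is a power of $N$ in this dimension, which suggests that the difference comes from the finite number of iterations.

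BDR succeeds in the same tests from about $k/n=2.76$. Corollary 3.2 covers every fixed $k/n>3$. We do not claim that BDR fails below that value.

## 5. Conclusion

The convex relaxation of PR with background information has threshold $4$ for Gaussian signals and threshold $2$ for bright backgrounds, in every dimension. Above these thresholds, BDR and HIO recover the signal from any starting point, with polynomial bounds on time and noise sensitivity.

The sharp threshold at other fixed contrasts remains open, as does the behavior of BDR below the convex threshold. Our running times are polynomial rather than logarithmic in $1/\varepsilon$. The constant in Theorem 2.2(1) is not explicit, because Lemma 2.8 is proved by compactness.

## Appendix A. The proof of Lemma 2.6

Let $f$ be the restriction of a peak to a coordinate line of length $m$, translated so that $|f(0)|=\|f\|_\infty$. It is a combination of characters with indices $|j|\le(\frac12-2\theta)m$.

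Let $Z$ be a set of $s$ nonzero residues, where $1\le s\le\theta m/2$. For $\nu\in Z$, put
$$a_\nu=\Big\lfloor\min\Big(\frac{\theta m}{2s},\frac m{2|\nu|}\Big)\Big\rfloor.$$
Then $|1-e^{2\pi\mathrm ia_\nu\nu/m}|\ge\min(\theta|\nu|/s,1)$. The $l$-th smallest value of $|\nu|$ is at least $l/2$, so the product of these lower bounds is at least $(\theta/(2e))^s$.

With the one-dimensional kernel $\Phi$, define
$$\psi(\omega)=e^{2\pi\mathrm i\lfloor m/2\rfloor\omega/m}\,\Phi(\omega)\prod_{\nu\in Z}\frac{1-e^{2\pi\mathrm ia_\nu(\nu-\omega)/m}}{1-e^{2\pi\mathrm ia_\nu\nu/m}}.$$
Then $\psi(0)=1$, $\psi$ vanishes on $Z$, and $\|\psi\|_1\le e^{Cs}$. The characters in $\psi$ have indices at distance less than $2\theta m$ from $m/2$. Hence $\sum\psi f=0$, and some point outside $Z\cup\{0\}$ has $|f|\ge e^{-Cs}\|f\|_\infty$. Since $Z$ is arbitrary, there are more than $s$ such points.

Start from a maximum of the peak $g$ and apply this in each coordinate direction in turn, with $s=\lfloor T/(4dC)\rfloor$. We obtain $s^d$ distinct points at which $|g|\ge e^{-T/4}\|g\|_\infty\ge e^{T/2}$. $\square$

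## Appendix B. The proof of Lemma 2.8

The events (2.4) increase with $\ell$. Suppose that all of them fail for some $S$. Then there are functions $f_\ell$ with spectrum in $D'$ such that
$$\|f_\ell\|_\infty=1,\qquad|f_\ell(0)|>\tfrac12,\qquad|f_\ell|\le1/\ell\ \text{ on }S\cap[-\ell,\ell]^d.$$
A pointwise subsequential limit is nonzero, has spectrum in $D'$, and vanishes on $S$. It suffices to show that almost surely no such bounded function exists.

Let $\mathcal L_s\subset\ell^2(\mathbb Z^d)$ consist of the functions with spectrum in $D'_s$, and let $\Pi_s$ be its orthogonal projection. Let $\mathcal E_\nu$ be the event that, for every $s>0$, some $f\in\mathcal L_s$ is nonzero at $\nu$ and vanishes on $S\setminus\{\nu\}$. This event is measurable. For fixed $s$, it says that $\Pi_s\delta_\nu$ has positive distance from the span of the vectors $\Pi_s\delta_\omega$ with $\omega\in S\setminus\{\nu\}$.

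Exponentials are linearly independent on every open cube. So for any finite set $Z\not\ni\nu$, there is a rapidly decreasing $\psi$ with $\psi(\nu)=1$, $\psi|_Z=0$, and spectrum in an arbitrarily small cube about $0$. Multiplying by such functions proves two facts.

- The event $\mathcal E_\nu$ is unchanged by finite modifications of $S$. By Kolmogorov's law its probability is $0$ or $1$, and by stationarity this value does not depend on $\nu$.
- If a bounded function with spectrum in $D'$ vanishes on $S$ but not at $\nu$, then $\mathcal E_\nu$ occurs.

It remains to exclude probability $1$. We use a stationary version of Landau's density argument [22], with the trace identity of the mass transport principle [23].

If every $\mathcal E_\nu$ occurs, then $A=1_S\Pi_s$ has dense range in $\ell^2(S)$. The partial isometry $Y$ in its polar decomposition satisfies $YY^*=1_S$ and $Y^*Y\preceq\Pi_s$. It is the strong limit of $A(A^*A+\epsilon)^{-1/2}$ as $\epsilon\downarrow0$, so it depends measurably and equivariantly on $S$. Therefore
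$$\rho=\mathbb E\sum_\nu|Y_{0,\nu}|^2=\mathbb E\sum_\nu|Y_{-\nu,0}|^2\le(\Pi_s)_{0,0}=|D'_s|.$$
This is false for small $s$. $\square$

## Appendix C. The proof of Theorem 2.2, parts 2 and 3

**Part 2.** If $\kappa_1<\infty$, then $B_w$ is injective on $V$. Its adjoint $\mu\mapsto P(\mu w)$, defined on real even functions, has a kernel of dimension $M-n$. By Lemma 2.1, this kernel contains a positive vector.

A subspace of $\mathbb R^M$ of dimension $r$ meets at most $2\sum_{j<r}\binom{M-1}j$ open orthants [18]. Averaging over sign changes of $w$ gives
$$\mathbb P(\kappa_1<\infty)\le2^{1-M}\sum_{j<M-n}\binom{M-1}j\longrightarrow0,$$
because $n/M\to2|D|>1/2$.

We must still pass from $\kappa_1=\infty$ to a second solution of (1.2). For each orbit, let $a_\omega\in V$ represent the functional $h\mapsto B_wh(\omega)$. These vectors are independent. Each is a nondegenerate Gaussian in the orthogonal complement $E_\omega$, within $V$, of $\{h:h(\omega)=0\}$. So almost surely, whenever $a_\omega$ lies in the span of some of the other vectors, all of $E_\omega$ lies in that span.

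If $\kappa_1=\infty$, the cone $\mathcal K=\{h\in V:B_wh\le0\}$ is nontrivial. Let $Z$ be the set of orbits on which $B_wh$ vanishes for every $h\in\mathcal K$. Choose a nonzero $h\in\mathcal K$ with $B_wh<0$ off $Z$.

For $\omega\in Z$, Farkas' lemma gives $-a_\omega=\sum_\nu c_\nu a_\nu$ with $c_\nu\ge0$. Pairing with $h$ shows that $c_\nu=0$ off $Z$. Thus $a_\omega$, and hence $E_\omega$, lies in the span of the other $a_\nu$ with $\nu\in Z$. These vectors are orthogonal to $h$, so $h(\omega)=0$.

It follows that $|w+th|\le|w|$ everywhere for small $t>0$.

**Part 3.** The set $D$ contains a cube. For small $\theta$, the product $h_\nu$ of $\chi_{T,\nu}$ with a suitable character therefore belongs to $V$. The event that $B_wh_\nu\le0$ on $Q_\nu$ has probability at least $2^{-CT^d}$.

A greedy choice gives $cN/T^d$ disjoint sets $Q_\nu$, and the corresponding events are independent. Take $T=\lfloor c'(\log N)^{1/d}\rfloor$ with $c'$ small. With probability tending to $1$, one of these events occurs. For that $\nu$, (2.3) gives $\|(B_wh_\nu)_+\|_p\le e^{-T}\|w\|_\infty$, while $\|h_\nu\|_p\ge1/2$. Hence $\kappa_p\ge e^T/2$. $\square$

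## Appendix D. The proof of Proposition 2.4

Take $\sigma=1$. Let $v$ be an independent standard Gaussian in $V$, so that $\xi=\hat y+v$ is a standard Gaussian in $\mathcal H$. Counting polynomial roots one coordinate at a time shows that each nonzero $h\in V$ is nonzero at $2^{-d}N$ or more frequencies.

By the Sauer–Shelah bound, $2N$ linear forms on an $n$-dimensional space produce at most $(2eN/n)^n$ patterns of positive and nonpositive values. Applying this to $h$ and $-h$, the signs in $\{-,0,+\}$ of $\operatorname{Re}h$ and $\operatorname{Im}h$ form at most $(2eN/n)^{2n}$ patterns.

Fix the pattern of a nonzero $h$. Call an orbit in its support *matched* if each nonzero real or imaginary part of $h$ has the same sign as the corresponding part of $\xi$, and that part of $\xi$ has modulus at least $1$. Orbits are matched independently, with probability bounded below. On a matched orbit, $B_\xi h\ge|h|>0$.

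Let $n/N$ be small. By Chernoff's inequality and a union bound, with probability at least $1-e^{-cN}$ every such pattern has at least $c_1N$ matched orbits, where $c_1$ depends only on $d$.

If $B_wh\le0$ for some nonzero $h\in V$, then $|\xi-w|\ge1$ on all its matched orbits. This forces $\|v-\hat x\|^2\ge c_1N$. When $n\le cN$ and $\|x\|^2\le cN$ with $c$ small, Gaussian concentration bounds the probability of that event by $e^{-cN}$. $\square$

## Appendix E. The proof of Proposition 3.3

The trap is a local copy of the classical zero-flipping ambiguity.

Write the transform of a PGD iterate as $w+h$ with $h\in V$, and put $r(h)=\|\,|w+h|-|w|\,\|$. Along a PGD step, the distance to the current magnitude projection never exceeds its initial value. Hence $r$ stays at or below its initial value along the whole polygonal path through the iterates.

Let $\psi$ be the Fourier transform of a nonzero, nonnegative, smooth even function supported in $(-a/2,a/2)$. Then $\psi$ is entire, it is real on $\mathbb R$, and $\psi(\pm\mathrm i)>0$. Put $g(\zeta)=(\zeta-\mathrm i)\psi(\zeta)$, so that $|g+2\mathrm i\psi|=|g|$ on $\mathbb R$.

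Fix a large integer $R$. With probability tending to $1$, some integer $\nu\in[N/8,3N/8]$ satisfies
$$|w(\nu+j)-g(j)|\le1/R\quad(|j|\le R),\qquad|w(\nu+j)|\le|j|\quad(|j|>R). \tag{E.1}$$
Indeed, the conditions with $|j|\le\log N$ have probability bounded below in terms of $R$. They are independent for $cN/\log N$ choices of $\nu$. The remaining conditions follow from $\|w\|_\infty\le\log N$.

By Poisson summation,
$$h_0(\omega)=2\mathrm i\sum_{l\in\mathbb Z}\big[\psi(\omega-\nu+lN)-\psi(\omega+\nu+lN)\big]$$
belongs to $V$. By (E.1) and the decay of $\psi$, we have $r(h_0)<C_2R^{-1/2}$. Here and below, constants do not depend on $R$.

Extend each $h\in V$ to $\mathbb C$ as a trigonometric polynomial, and put
$$F_h(\zeta)=g(\zeta)+h(\nu+\zeta),\qquad\Theta(h)=|F_h(\mathrm i)|-|F_h(-\mathrm i)|.$$
Then $\Theta(0)<0<\Theta(h_0)$ for large $N$. We claim that $\Theta(h)\ne0$ whenever $r(h)<C_2R^{-1/2}$.

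Write $f^*(\zeta)=\overline{f(\bar\zeta)}$ and $\Psi=F_hF_h^*-gg^*$. For such an $h$ we have $|h|\le2|w|+1$. So (E.1) gives
$$|F_h(j)|\le C(1+|j|)\quad(j\in\mathbb Z),\qquad|\Psi(j)|\le CR^{-1/2}\quad(|j|\le R).$$
Both functions are bounded on $\mathbb R$ and have spectrum in $[-a,a]$. They therefore satisfy the sampling formula $f(\zeta)=\sum_jf(j)K(\zeta-j)$. Here $K$ is the transform of a fixed smooth function that equals $1$ near $[-a,a]$ and is supported in $(-\frac12,\frac12)$. The rapid decay of $K$ and $K'$ on horizontal lines yields
$$|F_h'(\pm\mathrm i)|\le C,\qquad|\Psi(\mathrm i)|+|\Psi'(\mathrm i)|\le CR^{-1/2}.$$

Now $\Psi(\mathrm i)=F_h(\mathrm i)\overline{F_h(-\mathrm i)}$. If $\Theta(h)=0$, both factors are $O(R^{-1/4})$, and hence $(F_hF_h^*)'(\mathrm i)=O(R^{-1/4})$. For large $R$ this contradicts the bound on $\Psi'(\mathrm i)$, since $(gg^*)'(\mathrm i)=2\mathrm i\psi(\mathrm i)^2\ne0$. The claim follows.

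The open set $\{h:r(h)<C_2R^{-1/2},\ \Theta(h)>0\}$ contains $h_0$. By the claim it is invariant under PGD, and its closure does not contain $0$. $\square$
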